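# On the Learnability of Infinitary Regular Sets of Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maler and Pnueli showed that an ω-regular set in the class $\mathbf B\cap\overline{\mathbf B}$ can be learned from membership queries and counter-examples in time polynomial in the number $n$ of its residuals. We replace $n$ by the dimension $r$ of the space that the residuals span over the two-element field. This parameter satisfies $\log_2 n\le r\le n$, and it is at most the size of any unambiguous Büchi automaton for the set. Our algorithm is deterministic, uses ordinary ultimately-periodic queries, and runs in time polynomial in $r$, the alphabet size and the size of the counter-examples.

## 1 Introduction

### 1.1 Motivation

The algorithm $L^\omega$ of [Maler and Pnueli (1995)] learns the sets accepted by deterministic weak automata. These include all regular safety and reachability properties and their Boolean combinations. It discovers the states of the minimal automaton one at a time, so its cost is at least their number. This number can be exponential in the length of a natural specification, for example one that takes the parity of several simple conditions, or makes an unambiguous guess about the future.

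For finite words there is a well-known remedy: one learns a *basis* of the residuals instead of the residuals themselves. We show that the same saving is possible for the whole class treated by Maler and Pnueli.

Our main result, Theorem 10, is an algorithm that learns a weak set whose residuals span a space of dimension $r$ in polynomial time, with

$$O(r^3)\ \text{equivalence queries and}\ O(r^5+|\Sigma|r^2+r^2\log m)\ \text{membership queries.}$$

Here $m$ is the size of the longest counter-example. The conjectures cannot be deterministic automata, since these may be too large to write down. They are acceptors given by matrices of order at most $r$. Each accepts a weak set and can be evaluated in polynomial time.

### 1.2 Theoretical Significance

The finitary method supplies transition matrices. Two further problems arise for infinite words.

1. The matrices do not determine the set. An acceptance condition is needed, and the graph they describe may have $2^r$ strongly-connected components, with exponentially many alternations between acceptance and rejection along one path. We show that a chain of invariant subspaces, a suitable basis and one bit per subspace always suffice.

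2. When no acceptance condition fits the examples, the learner must find a word on which the matrices are wrong. $L^\omega$ obtains such a word from two contradictory cycles through one state. In our graph the cycles through a state may be exponentially long. We show that a single path of polynomial length can take their place.

Section 2 defines the rank and compares it with other measures. Section 3 reviews earlier algorithms. Section 4 examines the two problems and introduces our acceptors. The algorithm is given in Section 5, and Section 6 follows one run of it.

## 2 Weak Sets and Their Rank

Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty word. An ultimately-periodic word $uv^\omega$ is presented by writing out $u$ and $v\neq\varepsilon$. The *size* of the presentation is $|u|+|v|$.

Let $\mathbb F$ be the two-element field. We identify a set $U\subseteq\Sigma^\omega$ with its characteristic function $\Sigma^\omega\to\mathbb F$, so the sum of two sets is their symmetric difference. We abbreviate "maximal strongly-connected component" to MSCC.

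**Definition 1 (Weak sets)** *A weak automaton is a deterministic Büchi automaton whose accepting states form a union of MSCCs. A set is weak if it is accepted by a weak automaton.*

The weak sets form the class $\mathbf B\cap\overline{\mathbf B}$ of [Maler and Pnueli (1995)]. The product construction shows that they are closed under Boolean operations.

The *residual* of $U$ by $u\in\Sigma^*$ is the function $U_u(\alpha)=U(u\alpha)$. The *residual graph* has the residuals as vertices, $U$ as its initial vertex, and a $\sigma$-edge from $U_u$ to $U_{u\sigma}$. We write $n(U)$ for the number of residuals. We use the following result of [Staiger (1983)]; see also [Löding (2001)].

**Theorem 1 (Staiger)** *A weak set is accepted by a weak automaton whose transition graph is its residual graph.*

**Definition 2 (Rank)** *The rank $r(U)$ is the dimension of the $\mathbb F$-vector space $W$ spanned by the residuals of $U$.*

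For comparison, let $U_\#=\{u\#v: uv^\omega\in U\}$, where $\#$ is a new letter. Let $r_\#(U)$ be the rank over $\mathbb F$ of the matrix $(U_\#(xy))_{x,y}$ indexed by finite words. A nondeterministic Büchi automaton is *unambiguous* if no word has two accepting runs.

**Claim 2** *Let $U$ and $U'$ be ω-regular.*

1. $\log_2 n(U)\le r(U)\le n(U)$.
2. $r(U+U')\le r(U)+r(U')$.
3. *If $U$ is accepted by an unambiguous Büchi automaton with $s$ states, then $r(U)\le s$.*
4. $r(U)\le r_\#(U)$.

**Proof:** The residuals span $W$, which has $2^{r(U)}$ elements. This gives (1). Part (2) follows from $(U+U')_u=U_u+U'_u$.

For (3), let $L_q$ be the set accepted from state $q$. Then $U_u$ is the union of the $L_q$ over the states reachable by $u$. Unambiguity makes this union disjoint, so it is a sum. Hence $W$ lies in the span of the $L_q$.

For (4), take linearly independent residuals $U_{u_1},\dots,U_{u_r}$. Every non-trivial sum of them is a non-empty ω-regular set, and therefore contains some word $uv^\omega$. Thus the rows $u_1,\dots,u_r$ of the matrix are independent on the columns of the form $u\#v$. ∎

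**Example 1 (A counter)** Let $\Sigma=\{a_0,\dots,a_k\}$. The states are the vectors $x\in\mathbb F^k$, and the initial state is $(1,\dots,1)$. The letter $a_0$ does nothing. For $i\ge1$, the letter $a_i$ copies $x_i$ to $x_1,\dots,x_{i-1}$ and then sets $x_i$ to $0$.

Read $x$ as a binary number with least significant digit $x_1$. No letter increases this number, so every run is eventually constant. Accept if $x_1$ is eventually $1$. This defines a weak set.

Applying $a_i$ at the lowest non-zero digit subtracts one, so every state is reachable. The words $a_0^\omega$ and $a_ia_0^\omega$, for $i\geq 2$, reveal the digits. Hence $n=2^k$, and the countdown visits $2^k$ MSCCs that alternate between acceptance and rejection. On the other hand, the letters act linearly, so the set accepted from $x$ depends linearly on $x$. Hence $r=k$.

**Example 2 (Both $n$ and $r_\#$ exponential)** Cut a word over $\{0,1\}$ into blocks of length $2k$. Require, for $i=1,\dots,k$, that the $i$-th block has equal letters at positions $i$ and $k+i$. A weak automaton with $O(k^2)$ states checks this. For $x,y\in\{0,1\}^k$, the word $(xy)^\omega$ is accepted exactly when $x=y$, so $r_\#\ge2^k$.

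Take the union of this set with the set of Example 1, over the disjoint union of their alphabets. The result is weak and has $r=O(k^2)$, while $n\ge2^k$ and $r_\#\ge2^k$.

The next claim is the only consequence of the weakness of the target that our algorithm needs. It is a version of the pumping argument of Maler and Pnueli in which the exponent is the rank.

**Claim 3** *Let $U$ be weak, let $N\ge r(U)$, and let $y,v\in\Sigma^+$. If a prefix $p$ of $y$ ends with $v^N$, then for every $s\in\Sigma^*$,*

$$U(s\,y^Np\,v^\omega)=U(s\,y^\omega).$$

**Proof:** For $z\in\Sigma^+$, consider the linear operator on $W$ that sends $f$ to $\alpha\mapsto f(z\alpha)$. The images of its powers stabilize after at most $\dim W$ steps. It therefore permutes the image of its $N$-th power, which is a finite set. Consequently, for every $u$, the vertex $U_{uz^N}$ lies on a cycle labeled by a positive power of $z$.

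Apply this with $z=y$. The run on $sy^\omega$ eventually follows a cycle through $U_{sy^N}$, and this cycle passes through $U_{sy^Np}$. Now apply it with $z=v$. The run on $sy^Npv^\omega$ eventually follows a cycle through $U_{sy^Np}$. The two runs end in the same MSCC, and Theorem 1 applies. ∎

## 3 The Synthesis of Automata from Queries

We work in the model of [Angluin (1987)], as adapted to infinite words by Maler and Pnueli. The oracle $MEMBER(u,v)$ returns $U(uv^\omega)$. The oracle $EQUIV(\mathcal A)$ either confirms that $\mathcal A$ accepts $U$, or returns an arbitrary ultimately-periodic word on which they differ.

For finite words, [Carlyle and Paz (1971)] and [Fliess (1974)] identified the dimension of the space of residuals with the size of a smallest multiplicity automaton. [Bergadano and Varricchio (1996)] and [Beimel et al. (2000)] learn such automata in polynomial time. Section 5.1 uses their method, together with the binary search of [Rivest and Schapire (1993)].

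For weak sets, $L^\omega$ runs in time polynomial in $n$. [Löding and Stachon (2022)] extended it to don't-care words, and [Alluwaym et al. (2025)] reduced the number of queries to a quadratic function of $n$. We keep the plan of $L^\omega$: build a transition structure, try to mark it, and use a failure of the marking to enlarge it.

For general ω-regular sets, [Farzan et al. (2008)] learn a deterministic automaton for $U_\#$. [Angluin and Fisman (2016)] and [Li et al. (2024)] learn canonical families of deterministic automata. All these objects have at least $n$ states. The same holds for the canonical history-deterministic acceptors of [Löding and Walukiewicz (2025)] and [Casares et al. (2026)], so no algorithm that outputs them can run in time polynomial in $r$.

The closest work that avoids the dependence on $n$ is [Angluin et al. (2020)], continued in [Angluin et al. (2022)]. It learns a multiplicity automaton over $\mathbb F$ for $U_\#$, in time polynomial in $r_\#$. This covers the strongly unambiguous Büchi automata, but $r_\#$ can be exponential even in the size of a weak automaton.

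Thus the published bounds known to us for weak sets are polynomial in $n$ or in $r_\#$. By Claim 2 the rank is at most both. By Example 2 it can be exponentially smaller than both at once.

## 4 Difficulties in Learning Sets of Low Rank

### 4.1 Too Many Components to Mark

Suppose a matrix $M_\sigma\in\mathbb F^{k\times k}$ is given for every letter. For a word $x$, let $M_x$ be the corresponding product. Matrices act on row vectors from the right. A subspace $V$ is *invariant* if $VM_\sigma\subseteq V$ for every $\sigma$.

The matrices describe a transition graph on $\mathbb F^k$. Example 1 shows that we cannot afford a mark for each of its MSCCs. We mark the steps of a chain of invariant subspaces instead.

**Definition 3 (Flag automata)** *A flag automaton of dimension $k$ consists of*

- *an initial vector $\iota\in\mathbb F^k$ and matrices $M_\sigma\in\mathbb F^{k\times k}$;*
- *invariant subspaces $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_t=\mathbb F^k$;*
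- *for each $i=1,\dots,t$, a bit $c_i$ and a set $B_i\subseteq V_i$ whose classes form a basis of $V_i/V_{i-1}$.*

*The pair $(V_{i-1},V_i)$ is the $i$-th level. A vector $b\in B_i$ survives $\alpha\in\Sigma^\omega$ if $bM_x\notin V_{i-1}$ for every prefix $x$ of $\alpha$.*

*Functions $[\![\varphi]\!]:\Sigma^\omega\to\mathbb F$ are defined for $\varphi\in V_i$ by induction on $i$, starting from $[\![0]\!]=0$. For $b\in B_i$,*

$$
[\![b]\!](\alpha)=
\begin{cases}
c_i&\text{if } b \text{ survives }\alpha,\\
[\![bM_x]\!](\alpha')&\text{if }\alpha=x\alpha'\text{ and } x \text{ is the shortest prefix with } bM_x\in V_{i-1}.
\end{cases}
$$

*The definition extends linearly from the basis $B_1\cup\dots\cup B_i$ to $V_i$. The automaton accepts the set $[\![\iota]\!]$.*

The automaton of dimension $0$ accepts the empty set. A weak automaton is a special case of a flag automaton, with unit vectors for states and one level for each MSCC.

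**Example 3** For the counter of Example 1, let $B_i$ consist of the $i$-th unit vector, and let $V_i$ be spanned by the first $i$ unit vectors. Take $c_1=1$ and $c_i=0$ for $i>1$. These $k$ bits replace $2^k$ marks.

**Claim 4** *Every flag automaton accepts a weak set. The value $[\![\varphi]\!](uv^\omega)$ can be computed in polynomial time.*

**Proof:** We show by induction on $i$ that $[\![\varphi]\!]$ is weak for all $\varphi\in V_i$. For $b\in B_i$, start at $b$ and follow the matrices through the states $V_i\setminus V_{i-1}$, all marked $c_i$. On reaching a vector $\psi\in V_{i-1}$, pass permanently to a weak automaton for $[\![\psi]\!]$. This is a weak automaton for $[\![b]\!]$. The remaining vectors are handled by closure under symmetric difference.

The suffixes of $uv^\omega$ can be indexed by $|u|+|v|$ positions, and each has a presentation $u'v'^\omega$ of no greater size. The kernels of the powers of $M_{v'}$ on $V_i/V_{i-1}$ stabilize within $k$ steps. Hence $b\in B_i$ survives $u'v'^\omega$ exactly when $bM_{u'v'^k}\notin V_{i-1}$. We can therefore tabulate the values of all basis vectors on all suffixes, from the lowest level upward, in polynomial time. ∎

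**Claim 5** *A weak set of rank $r$ is accepted by a flag automaton of dimension $r$.*

**Proof:** Identify $W$ with $\mathbb F^r$. Put $\iota=U$, and let $\varphi M_\sigma$ be the function $\alpha\mapsto\varphi(\sigma\alpha)$.

Suppose the invariant subspace $V_{i-1}\neq W$ has been defined. Among the MSCCs of the residual graph that contain a vertex outside $V_{i-1}$, choose one, $C$, from which no other such MSCC is reachable. Every edge leaving $C$ ends in $V_{i-1}$, so $V_i=V_{i-1}+\operatorname{span}C$ is invariant. Choose $B_i\subseteq C$, and let $c_i$ be the mark of $C$ given by Theorem 1.

We check by induction that $[\![\varphi]\!]=\varphi$ on $V_i$. If $b\in B_i$ survives $\alpha$, then the run from $b$ stays in $C$, and $b(\alpha)=c_i$. Otherwise, in the notation of Definition 3,

$$b(\alpha)=(bM_x)(\alpha')=[\![bM_x]\!](\alpha')=[\![b]\!](\alpha).$$

Linearity completes the induction. ∎

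In particular, a weak set of rank $r$ has a description of $O(|\Sigma|r^2)$ bits.

### 4.2 Conflicts without Short Cycles

The proof of Claim 5 selects a bottom component of an exponentially large graph. A learner might try to reach one by moving down whenever a counter-example reveals a loop with the opposite mark. Example 1 shows that such a descent can take exponentially many steps.

There is a second obstacle. The learner's matrices may be wrong, in which case the descent may go round a cycle forever. That cycle may be too long to appear in a query: a single matrix over $\mathbb F$ can permute all $2^k-1$ non-zero vectors cyclically.

We treat both obstacles by following the descent from *all* starting vectors of a level at once. The vectors that see no change of mark form a subspace, and each further step reduces its dimension. If the path sends this whole subspace below the level, we either split the level or extend the path to a word whose powers keep some vector within it. That vector keeps seeing changes of mark, which Claim 3 forbids.

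## 5 The Algorithm $L^\omega_\oplus$

Throughout this section $U$ is a weak set of rank $r$.

### 5.1 Definitions and Setting

**Definition 4 (Tables)** *A table of size $k$ consists of finite words $s_1,\dots,s_k$ and ultimately-periodic words $e_1,\dots,e_k$ such that the matrix $(U(s_ie_j))_{i,j}$ is invertible.*

The rows of this matrix are restrictions of residuals, so $k\le r$. For an ultimately-periodic $\alpha$, let

$$\operatorname{col}(\alpha)=(U(s_1\alpha),\dots,U(s_k\alpha))^{T}.$$

Computing this column takes $k$ membership queries. The columns $\operatorname{col}(e_j)$ form a basis, so the equations

$$\iota\operatorname{col}(e_j)=U(e_j),\qquad M_\sigma\operatorname{col}(e_j)=\operatorname{col}(\sigma e_j)\qquad(j=1,\dots,k)\tag{1}$$

determine a row vector $\iota$ and matrices $M_\sigma$.

**Definition 5 (Defects)** *A defect is an ultimately-periodic word $\alpha$ with $\iota\operatorname{col}(\alpha)\ne U(\alpha)$, or a pair $(x,\alpha)$ with $M_x\operatorname{col}(\alpha)\neq\operatorname{col}(x\alpha)$.*

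**Claim 6** *Given a defect, the table can be extended to size $k+1$ in polynomial time. For a defect $(x,\alpha)$, finding the new row and column takes $O(k\log(|x|+1))$ membership queries.*

**Proof:** It suffices to find a word $s$, an ultimately-periodic word $e$ and a row vector $\rho$ such that

$$U(se_j)=\rho\operatorname{col}(e_j)\ \text{ for all } j,\qquad U(se)\ne\rho\operatorname{col}(e).$$

Indeed, add $s$ and $e$ to the table. Subtracting the $\rho$-combination of the old rows from the new row leaves $(0,\dots,0,1)$, so the new matrix is invertible.

For a defect of the first kind take $s=\varepsilon$, $e=\alpha$ and $\rho=\iota$.

For a defect $(x,\alpha)$ with $x=\sigma_1\cdots\sigma_\ell$, consider the columns

$$M_{\sigma_1\cdots\sigma_j}\operatorname{col}(\sigma_{j+1}\cdots\sigma_\ell\,\alpha),\qquad j=0,\dots,\ell.$$

The first and last differ, so binary search finds two consecutive ones that differ. This gives a letter $\sigma$ and a suffix $e$ of $x\alpha$ such that $\operatorname{col}(\sigma e)$ and $M_\sigma\operatorname{col}(e)$ differ in some coordinate $i$. Take $s=s_i\sigma$, and let $\rho$ be the $i$-th row of $M_\sigma$. ∎

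Besides the table, the algorithm keeps an integer $N\geq1$, its current guess for the exponent in Claim 3. A *phase* is a part of the run during which the table and $N$ are fixed.

### 5.2 From Matrices to Automata

During a phase we maintain a chain of invariant subspaces. Each level of the chain keeps its own record of past counter-examples.

**Definition 6 (Trails)** *A trail for a level $(V',V)$ is a sequence $(p_1,v_1),\dots,(p_h,v_h)$, with $h\ge0$, such that*

- *each $v_j$ is non-empty and $p_j$ ends with $v_j^N$;*
- *$p_j$ is a prefix of $p_{j+1}$ for $j<h$;*
- *$VM_p\not\subseteq V'$, where $p=p_h$, or $p=\varepsilon$ if $h=0$.*

*With the trail we associate the columns $\gamma_j=M_{p_j}\operatorname{col}(v_j^\omega)$ and the subspace*

$$K=\{\varphi\in V:\ \varphi\gamma_1=\dots=\varphi\gamma_h\}.$$

One may picture $p$ as a path with $h$ exits. The $j$-th exit leaves the path after $p_j$ and repeats $v_j$ forever. The bit $\varphi\gamma_j$ is the value that the matrices predict for this exit, starting from $\varphi$. Thus $K$ consists of the vectors for which all exits agree. If $h\le1$, then $K=V$.

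**Procedure 1 (Mark, Split or Detect)** *Input: a level $(V',V)$ with a trail. Output: a marking of the level, a refinement of the chain, or a conflict.*

1. Choose $\varphi\in V$ with $\varphi M_p\notin V'$. Choose it in $K$ if possible.
2. Compute the invariant subspace $X=V'+\operatorname{span}\{\varphi M_{px}:x\in\Sigma^*\}$.
3. If $X\ne V$, replace the level by $(V',X)$ and $(X,V)$, both unmarked and with empty trails.
4. If $X=V$ and $\varphi\in K$, mark the level. Its set $B$ consists of vectors $\varphi M_{px}$, with $|x|<k$, that form a basis modulo $V'$. Its bit $c$ is $\varphi\gamma_1$, or $0$ if the trail is empty. Remember $\varphi$ and the words $x$.
5. If $X=V$ and $\varphi\notin K$, report a *conflict*.

Step 1 is possible by the last condition of Definition 6, and it suffices to inspect bases of $K$ and $V$. Step 2 is a breadth-first search that keeps a vector only when it enlarges the span. The same search supplies the short words of step 4. So the procedure runs in polynomial time.

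In step 3 we have $V'\subsetneq X\subsetneq V$, and the other levels are unaffected. When all levels are marked, we have a flag automaton.

The next procedure charges a counter-example to one level. Call a pair $(\psi,\alpha)$ *wrong* if $[\![\psi]\!](\alpha)\ne\psi\operatorname{col}(\alpha)$.

**Procedure 2 (Process a Counter-example)** *Input: the current flag automaton and a counter-example $\alpha$. Output: a defect, or an extension of one trail.*

1. If $\iota\operatorname{col}(\alpha)\ne U(\alpha)$, return this defect. Otherwise put $\psi=\iota$.
2. Expand $\psi$ in the basis $B_1\cup\dots\cup B_t$. Choose a vector $b$ in this expansion such that $(b,\alpha)$ is wrong. Let $(V',V)$ be its level.
3. If $b$ does not survive $\alpha$, write $\alpha=z\alpha'$ with $z$ shortest such that $bM_z\in V'$. If $(z,\alpha')$ is a defect, return it. Otherwise replace $(\psi,\alpha)$ by $(bM_z,\alpha')$ and go to step 2.
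4. If $b$ survives $\alpha=uv^\omega$, test whether $(uv^N,v^\omega)$ is a defect, and if so return it. Otherwise write $b=\varphi M_{px}$ as remembered by Procedure 1. Append $(p\,x\,u\,v^N,\ v)$ to the trail of this level, and unmark the level.

**Claim 7** *Procedure 2 runs in polynomial time and computes $O(k+1)$ columns. If it extends a trail, the result is again a trail. If the old trail was non-empty, the dimension of $K$ decreases.*

**Proof:** We show that $(\psi,\alpha)$ is wrong whenever step 2 is entered. This holds the first time because $[\![\iota]\!](\alpha)\neq U(\alpha)=\iota\operatorname{col}(\alpha)$. Both $[\![\psi]\!](\alpha)$ and $\psi\operatorname{col}(\alpha)$ are linear in $\psi$, so a suitable $b$ exists. If step 3 finds no defect, then

$$[\![bM_z]\!](\alpha')=[\![b]\!](\alpha)\ne b\operatorname{col}(\alpha)=bM_z\operatorname{col}(\alpha'),$$

so the new pair is wrong too.

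Since $bM_z\in V'$, the next choice of $b$ is on a lower level. Hence step 2 is executed at most $k$ times, and each execution is followed by the computation of one new column. All the words $\alpha$ are suffixes of the counter-example, so their size does not grow. The time bound follows from Claim 4.

In step 4, survival gives $\varphi M_{pxuv^N}=bM_{uv^N}\notin V'$. The extended sequence is therefore a trail. As no defect was found,

$$\varphi\gamma_{h+1}=bM_{uv^N}\operatorname{col}(v^\omega)=b\operatorname{col}(\alpha)\ne[\![b]\!](\alpha)=c.$$

If $h\ge1$, then $c=\varphi\gamma_1$. The new space $K$ is contained in the old one, and $\varphi$ belongs only to the old one. ∎

It follows that a trail never has more than $k+1$ entries.

### 5.3 Conflict Resolution

When Procedure 1 reports a conflict, we know that

$$KM_p\subseteq V',\qquad \varphi M_p\notin V',\qquad V=V'+\operatorname{span}\{\varphi M_{px}:x\in\Sigma^*\}.\tag{2}$$

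In particular $K\neq V$, so $h\ge2$ and $p\ne\varepsilon$. We first extend $p$ to a word whose powers do not annihilate $V/V'$. For this we use a theorem of [Wedderburn (1937)]:

> A finite-dimensional associative algebra over a field, with or without a unit, that is spanned by nilpotent elements is nilpotent.

**Claim 8** *Given a conflict, one can find in polynomial time a word $w$, with $|w|<k^2$, such that $M_{pw}$ is not nilpotent on $V/V'$.*

**Proof:** A breadth-first search finds at most $k^2$ words $w_i$, each shorter than $k^2$, whose matrices span all the $M_x$.

Let $R$ be the span of the operators induced on $V/V'$ by the matrices $M_{px}$, $x\in\Sigma^*$. It is spanned by the operators induced by the $M_{pw_i}$. It is also closed under multiplication, since $(px)(px')=p(xpx')$.

By (2), some $A\in R$ fixes the class of $\varphi$. This class is non-zero, because $V'$ is invariant and $\varphi M_p\notin V'$. Thus $R$ is not nilpotent. By Wedderburn's theorem, one of the $M_{pw_i}$ is not nilpotent on $V/V'$. We find it by computing $k$-th powers. ∎

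**Procedure 3 (Conflict Resolution)** *Input: a conflict. Output: a defect, or the report that $N$ is too small.*

1. Put $y=pw$, with $w$ as in Claim 8.
2. Find $i,j$ such that $M_y^N\gamma_i\ne M_y^N\gamma_j$.
3. Ask for $\operatorname{col}(y^Np_iv_i^\omega)$ and $\operatorname{col}(y^Np_jv_j^\omega)$.
4. If these columns differ, report that $N$ is too small. Otherwise return one of $(y^Np_i,v_i^\omega)$ and $(y^Np_j,v_j^\omega)$ that is a defect.

**Claim 9** *Procedure 3 is well defined, runs in time polynomial in $N$ and the size of its input, and asks $2k$ membership queries. It reports that $N$ is too small only if $N<r$.*

**Proof:** Since $M_y$ is not nilpotent on $V/V'$, there is $\psi\in V$ with $\psi M_y^{N+1}\notin V'$. Put $\chi=\psi M_y^N\in V$. Then $\chi M_pM_w\notin V'$, and the invariance of $V'$ gives $\chi M_p\notin V'$. By (2), $\chi\notin K$. Hence $\chi\gamma_i\ne\chi\gamma_j$ for some $i,j$, and step 2 succeeds.

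Suppose the two columns of step 3 are equal. The matrices predict for them the values

$$M_{y^Np_i}\operatorname{col}(v_i^\omega)=M_y^N\gamma_i\quad\text{and}\quad M_{y^Np_j}\operatorname{col}(v_j^\omega)=M_y^N\gamma_j .$$

These values differ, so at least one prediction is false. This is the required defect.

Finally, suppose $N\ge r$. The words $p_i$ and $p_j$ are prefixes of $y$ that end with $v_i^N$ and $v_j^N$ respectively. Apply Claim 3 to each of $s_1,\dots,s_k$. Both columns of step 3 equal $\operatorname{col}(y^\omega)$, so the procedure returns a defect. ∎

### 5.4 The Algorithm

**Algorithm 4 ($L^\omega_\oplus$)** *Input: the oracles MEMBER and EQUIV for a weak set $U$. Output: a flag automaton accepting $U$.*

```
start with the empty table and N := 1
repeat                                          (one phase)
    compute ι and the matrices from (1)
    let the chain have the single unmarked level (0, F^k),
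        with an empty trail (no level if k = 0)
    repeat
        if some level is unmarked then
            apply Procedure 1 to it
            if it reports a conflict then apply Procedure 3
        else
            submit the flag automaton to EQUIV
            if it is confirmed then output it and stop
            apply Procedure 2 to the counter-example
    until a defect is found or N is reported too small
    if a defect was found then extend the table (Claim 6)
    else N := 2N
```

### 5.5 Properties of $L^\omega_\oplus$

If $r=0$, then $U$ is empty and the first conjecture is correct.

**Theorem 10** *Let $U$ be a weak set of rank $r\ge1$, and let $m$ be the largest size of a counter-example. The deterministic algorithm $L^\omega_\oplus$, which is not given $r$, halts with a flag automaton accepting $U$. Moreover:*

1. *It asks $O(r^3)$ equivalence queries, each about a flag automaton of dimension at most $r$.*
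2. *It asks $O(r^5+|\Sigma|r^2+r^2\log m)$ membership queries, each of size $O(r^3m)$.*
3. *Its running time is polynomial in $r$, $|\Sigma|$ and $m$.*

**Proof:** By Claim 4 every conjecture is ω-regular, so a false conjecture has an ultimately-periodic counter-example. The algorithm stops only when a conjecture is confirmed. It remains to bound its work.

*Phases.* Every phase but the last ends by extending the table or by doubling $N$. The table is extended at most $r$ times. By Claim 9, $N$ is doubled only while $N<r$. Thus $N<2r$ throughout, and there are $O(r)$ phases.

*One phase.* A phase with $k=0$ asks one equivalence query and finds a defect in step 1 of Procedure 2. Let $k\geq1$. A chain has at most $k$ levels, so at most $k-1$ splits occur, and at most $2k-1$ levels appear during the phase. By Claim 7, the trail of each level is extended at most $k+1$ times.

Every equivalence query either extends a trail or ends the phase. Hence the phase has at most $(2k-1)(k+1)+1$ equivalence queries. Procedure 1 is called at most once per new level and once per extension of a trail. Procedure 3 is called at most once. So each phase terminates, and (1) follows.

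*Lengths.* An extension of a trail adds at most $k+Nm$ letters to $p$. Therefore

$$|p|\le(k+1)(k+Nm)=O(r^2m).$$

The word $y$ of Procedure 3 has length less than $|p|+k^2$. So the words whose columns are computed, and all defects, have size $O(r^3m)$.

Each new $e_j$ is a suffix of a word occurring in a defect, and obeys the same bound. Each new $s_i$ is empty or extends an earlier one by a letter, so $|s_i|\le r$. The words $e_j$ serve only to fill the table and compute (1). They never enter a trail, so lengths do not compound from phase to phase. All membership queries thus have size $O(r^3m)$.

*Membership queries.* The values $U(e_j)$, $U(s_ie_j)$ and $U(s_i\sigma e_j)$ are kept between phases and cost $O(|\Sigma|r^2)$ queries in all. Each of the $O(r^3)$ calls of Procedure 2 costs $O(r^2)$ queries, including those for the column $\operatorname{col}(v^\omega)$ stored with the trail. The calls of Procedure 3 cost $O(r^2)$ in all. The extensions of the table cost $O(r^2\log(2rm))$ in all. This proves (2).

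*Time.* There are polynomially many calls of the procedures, on inputs of polynomial size. Each takes polynomial time by Claims 6–9 and the remarks after Procedure 1. This proves (3). ∎

**Corollary 11 (Main result)** *The sets in $\mathbf B\cap\overline{\mathbf B}$ are learnable from membership queries and counter-examples in time polynomial in their rank, the alphabet size and the counter-example size. In this bound the rank may be replaced by*

1. *the number of states of any unambiguous Büchi automaton for the set; or*
2. *the total number of states of any family of weak automata whose sets sum to it.*

**Proof:** Combine Theorem 10 with Claim 2. ∎

For instance, the sets of Example 2 are learned in time polynomial in $k$ and $m$, while every acceptor learned by the algorithms of Section 3 has size at least $2^k$ on them.

If the equivalence oracle accepts only weak automata, as in the setting of Maler and Pnueli, each conjecture can be expanded by Claim 4. Parts (1) and (2) of the theorem still bound the numbers of queries, although the expansions take more than polynomial time in general.

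The number of queries cannot be made less than polynomial in the rank. The following is the infinitary counterpart of a lower bound of [Beimel et al. (2000)].

**Claim 12** *Let $|\Sigma|\ge2$ and $r\ge4$. Every deterministic learner for the weak sets of rank at most $r$ asks $\Omega(|\Sigma|r^2)$ queries in the worst case, whatever its conjectures are.*

**Proof:** Fix two letters $a,b$ and put $\ell=\lfloor\log_2r\rfloor-2$. Let $Y=\{a,b\}^\ell\,\Sigma\,\{a,b\}^\ell$. For every $Z\subseteq Y$ the set $Z\Sigma^\omega$ is weak.

Words of length at most $\ell$ give fewer than $2^{\ell+1}$ non-zero residuals of this set. Longer words give sums of sets $z\Sigma^\omega$ with $z\in\{a,b\}^{\le\ell}$. Hence its rank is less than $2^{\ell+2}\le r$.

These sets shatter $Ya^\omega$, which has at least $|\Sigma|r^2/64$ elements. By [Maass and Turán (1992)], a class that shatters $D$ points requires $\Omega(D)$ membership and equivalence queries, even with arbitrary conjectures. ∎

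## 6 An Example Run of $L^\omega_\oplus$

Let $U$ be the set of words over $\{a,b\}$ with at most one $b$. The first conjecture is empty, and the counter-example $a^\omega$ is a defect. It gives the table $s_1=\varepsilon$, $e_1=a^\omega$, with $\iota=M_a=M_b=1$.

There is now one level, initially marked $0$. The counter-example $a^\omega$ starts its trail with $(a,a)$ and changes the mark to $1$, so the conjecture becomes $\Sigma^\omega$. The counter-example $b^\omega$ appends $(ab,b)$. Now $\gamma_1=1$ and $\gamma_2=0$, so $K=0$ and we have a conflict. With $y=ab$, Procedure 3 asks about $aba^\omega$ and $abab^\omega$. The answers differ, and $N$ becomes $2$.

In the next phase the same two counter-examples produce the trail $(aa,a),(aabb,b)$. With $y=aabb$, both words asked by Procedure 3 are rejected. The matrices predict that $y^2aa\,a^\omega$ is accepted, so this is a defect. Claim 6 adds $s_2=b$ and $e_2=ba^\omega$, which gives

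$$\iota=(1,0),\qquad M_a=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad M_b=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

Suppose Procedure 1 chooses $\varphi=(1,0)$, so that $B=\{(1,0),(0,1)\}$. One more counter-example $a^\omega$ sets the mark to $1$. The conjecture now accepts the words along which $(1,0)$ never becomes zero. These are exactly the words of $U$.

## 7 Conclusion

The cost of learning a weak set is governed by the dimension of its space of residuals, which can be exponentially smaller than their number. The improvement concerns the measure of size; the class of sets is that of Maler and Pnueli. Outside this class the rank does not even bound the length of a description. For example, for each $w\in\Sigma^+$ the set of words with finitely many occurrences of $w$ has just one residual.

Two questions remain. There is a polynomial gap between Theorem 10 and Claim 12, and when $r$ is close to $n$ the query bound of [Alluwaym et al. (2025)] is better than ours. Also, the output of $L^\omega_\oplus$ has dimension at most $r$ but is not canonical. We do not know whether a canonical acceptor can be learned within the same time.

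## References

[Alluwaym et al. (2025)] Alluwaym, M., Li, Y., Schewe, S., and Tang, Q. (2025), Efficient Learning of Weak Deterministic Büchi Automata, arXiv:2508.14274.

[Angluin (1987)] Angluin, D. (1987), Learning Regular Sets from Queries and Counterexamples, *Inform. and Comput.* 75, 87–106.

[Angluin et al. (2020)] Angluin, D., Antonopoulos, T., and Fisman, D. (2020), Strongly Unambiguous Büchi Automata Are Polynomially Predictable with Membership Queries, *Proc. CSL 2020*.

[Angluin et al. (2022)] Angluin, D., Antonopoulos, T., Fisman, D., and George, N. (2022), Representing Regular Languages of Infinite Words Using Mod 2 Multiplicity Automata, *Proc. FoSSaCS 2022*.

[Angluin and Fisman (2016)] Angluin, D., and Fisman, D. (2016), Learning Regular Omega Languages, *Theoret. Comput. Science* 650, 57–72.

[Beimel et al. (2000)] Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., and Varricchio, S. (2000), Learning Functions Represented as Multiplicity Automata, *J. of the ACM* 47, 506–530.

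[Bergadano and Varricchio (1996)] Bergadano, F., and Varricchio, S. (1996), Learning Behaviors of Automata from Multiplicity and Equivalence Queries, *SIAM J. on Computing* 25, 1268–1280.

[Carlyle and Paz (1971)] Carlyle, J.W., and Paz, A. (1971), Realizations by Stochastic Finite Automata, *J. of Computer and System Sciences* 5, 26–40.

[Casares et al. (2026)] Casares, A., Löding, C., and Walukiewicz, I. (2026), Layered Automata: A Canonical Model for Automata over Infinite Words, arXiv:2601.15940.

[Farzan et al. (2008)] Farzan, A., Chen, Y.-F., Clarke, E.M., Tsay, Y.-K., and Wang, B.-Y. (2008), Extending Automated Compositional Verification to the Full Class of Omega-Regular Languages, *Proc. TACAS 2008*.

[Fliess (1974)] Fliess, M. (1974), Matrices de Hankel, *J. Math. Pures Appl.* 53, 197–222.

[Li et al. (2024)] Li, Y., Schewe, S., and Tang, Q. (2024), Angluin-Style Learning of Deterministic Büchi and Co-Büchi Automata, *Proc. IJCAI 2024*, 4506–4514.

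[Löding (2001)] Löding, C. (2001), Efficient Minimization of Deterministic Weak ω-Automata, *Inform. Process. Letters* 79, 105–109.

[Löding and Stachon (2022)] Löding, C., and Stachon, M.P. (2022), On Minimization and Learning of Deterministic ω-Automata in the Presence of Don't Care Words, arXiv:2211.08787.

[Löding and Walukiewicz (2025)] Löding, C., and Walukiewicz, I. (2025), Minimal History-Deterministic Co-Büchi Automata: Congruences and Passive Learning, arXiv:2505.14304.

[Maass and Turán (1992)] Maass, W., and Turán, G. (1992), Lower Bound Methods and Separation Results for On-Line Learning Models, *Machine Learning* 9, 107–145.

[Maler and Pnueli (1995)] Maler, O., and Pnueli, A. (1995), On the Learnability of Infinitary Regular Sets, *Inform. and Comput.* 118, 316–326.

[Rivest and Schapire (1993)] Rivest, R.L., and Schapire, R.E. (1993), Inference of Finite Automata Using Homing Sequences, *Inform. and Comput.* 103, 299–347.

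[Staiger (1983)] Staiger, L. (1983), Finite-State ω-Languages, *J. of Computer and System Sciences* 27, 434–448.

[Wedderburn (1937)] Wedderburn, J.H.M. (1937), Note on Algebras, *Annals of Mathematics* 38, 854–856.
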